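# Least Squares Learning and the Aggregation of Dispersed Information

Claude

*Autonomous unpublished manuscript*

An asset market is studied in which signals and returns are normal with known means, and no trader's own signals determine the forecast that pooled information would give. Every trader regresses the return on his signals and the current price. If supply is constant, the price converges almost surely to the fully revealing rational expectations price, although equilibrium demands ignore the signals and do not determine a price. Convergence holds from any initial beliefs that determine a first price, with no bounds imposed on the estimates. The pricing error is of order $t^{-1/4}$, and its limiting distribution is computed. If supply is subject to independent normal noise of sufficiently small variance, learning converges almost surely to a noisy rational expectations equilibrium.

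## 1. INTRODUCTION

This paper asks whether a market can learn to aggregate information. Bray [2] showed that uninformed traders who regress returns on prices can arrive at rational expectations. Her learners estimate one coefficient, and the information reaches the price through a second group, who hold all of it and have rational expectations from the start. The strongest claim made for rational expectations equilibrium concerns a different situation. In Grossman's [9] market the information is dispersed, nobody can compute the right price, and yet the equilibrium price is right.

There is a well-known reason to doubt that this equilibrium can be learned. Once the price is a sufficient statistic, traders put no weight on their own signals, and it is unclear how the signals get into the price. For least squares learning the paradox takes a concrete form. The market clearing price is a ratio of estimated coefficients, and in equilibrium both numerator and denominator are zero. As the estimates improve, the price becomes more sensitive to the errors that remain. Away from equilibrium the denominator can also come close to zero, producing an enormous price which stays in every trader's data for ever.

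The main proposition shows that learning nevertheless succeeds. The model has one asset, normal variables with known means, linear demands and constant supply. The number of traders and the correlations between their signals are arbitrary, provided that no trader alone can compute the pooled forecast. The weights on private signals vanish at rate $t^{-1/2}$, as does the slope of aggregate demand, and the pricing error vanishes at rate $t^{-1/4}$. Cumulative squared mispricing, divided by $\sqrt t$, converges almost surely to an explicit constant. A second proposition gives global convergence when supply contains a small amount of independent noise, as in Hellwig [12].

Marcet and Sargent [16] study least squares learning with private information by the method of Ljung [15], using a projection facility to confine the estimates. Heinemann [11] proves local stability in a noisy market with many differently informed traders. The global results of Evans and Honkapohja [5] need no projection, but require a law of motion without singularities. These methods do not apply at an equilibrium where the law of motion is undefined. Goldbaum [7, 8] identified the growing sensitivity of the price to estimation error, and found persistent mispricing in models where traders also switch between sources of information. Vives [17] obtains slow learning, at a different rate, for Bayesian agents who learn a fixed parameter. Collina *et al.* [4] and Kearns *et al.* [13] obtain aggregation among statistical learners who pass forecasts to one another in sequence. I know of no earlier proof that least squares learning from a market clearing price reaches Grossman's equilibrium.

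Sections 2 and 3 set out the model and its equilibrium. Section 4 states the results and reduces convergence to two properties, recurrence and trapping, a division taken from [2]. Section 5 interprets the constants and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. THE MODEL

There are $n$ traders and one asset. At date $t$ the traders see their signals and the price $p_t$, and they see the return $r_t$ before $t+1$. As in the period by period analysis of [2], means are known, and all variables are measured from them.

**Assumption 1.** *The vectors $g_t=(y_t,u_t/\sigma,\tilde s_t)$ are independent and standard normal in $\mathbb R^{m+2}$, where $y_t\in\mathbb R^m$ and $\sigma>0$. The return is $r_t=\beta\cdot y_t+u_t$. The supply shock is $s_t=\omega\tilde s_t$, where $0\le\omega\le1$.*

**Assumption 2.** *Trader $i$ observes $E_i'y_t$, where the columns of $E_i$ are an orthonormal basis of a subspace $Y_i$. The subspaces together span $\mathbb R^m$, and none of them contains $\beta$.*

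The forecast based on pooled information is $p_t^*=\beta\cdot y_t$. Any jointly normal system of signals and return, with positive residual variance, can be written in this way. The substance of Assumption 2 is that no single trader can compute $p_t^*$. Signals may overlap, and some traders may have none.

**Assumption 3.** *Trader $i$ demands $\theta_i(a_{i,t-1}\cdot E_i'y_t+b_{i,t-1}p_t-p_t)$, where $\theta_i>0$ is constant. The price equates total demand to $s_t\sum_i\theta_i$.*

Write $w_i=\theta_i/\sum_j\theta_j$, $z_{it}=(E_i'y_t,p_t)$, $\phi_{it}=(a_{it},b_{it})$ and $c_t=1-\sum_iw_ib_{it}$. Thus $-c_t$ is the normalized slope of aggregate demand.

**Assumption 4.** *The coefficients are the least squares estimates*
$$\phi_{it}=S_{it}^{-1}\Big(S_{i0}\phi_{i0}+\sum_{j\le t}z_{ij}r_j\Big),\qquad S_{it}=S_{i0}+\sum_{j\le t}z_{ij}z_{ij}'. \tag{2.1}$$
*The initial beliefs $(\phi_{i0},S_{i0})$ are arbitrary, subject to $S_{i0}$ being positive definite and $c_0\ne0$.*

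The initial beliefs may represent a prior or a preliminary sample, and may differ between traders. Estimates are never truncated and observations are never discarded.

## 3. FORECASTS AND EXPECTATIONS

Let $\xi_t=p_t^*-p_t$ be the pricing error and $e_t=r_t-p_t=u_t+\xi_t$ the excess return. Put $\psi_{it}=(a_{it},b_{it}-1)$, so that trader $i$ forecasts the excess return by $f_{it}=\psi_{i,t-1}\cdot z_{it}$. Market clearing reads $\sum_iw_if_{it}=s_t$.

Let $\zeta_t=(y_t,\xi_t)$, and define the matrix $J_i$ by $J_i(a,b)=(E_ia+b\beta,-b)$. Then $z_{it}=J_i'\zeta_t$, and
$$\psi_{it}=S_{it}^{-1}(S_{i0}\psi_{i0}+J_i'G_t),\qquad G_t=(Z_t,U_t)=\sum_{j\le t}\zeta_je_j, \tag{3.1}$$
where $U_t$ is a scalar. Define $v_t$, $\eta_t$, $x_t$ and $X_t$ by
$$v_t=\sum_iw_iJ_i\psi_{it}=(-\eta_t,c_t),\qquad x_t=\eta_t/c_t,\qquad X_t=(x_t,\omega/c_t).$$
Market clearing becomes $v_{t-1}\cdot\zeta_t=s_t$, that is,
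$$\xi_t=X_{t-1}\cdot(y_t,\tilde s_t). \tag{3.2}$$
The recursive form of (2.1) is
$$\psi_{it}-\psi_{i,t-1}=S_{i,t-1}^{-1}z_{it}\,\frac{e_t-f_{it}}{1+h_{it}},\qquad h_{it}=z_{it}'S_{i,t-1}^{-1}z_{it}. \tag{3.3}$$
Given the past, $z_{it}$, $e_t$ and $f_{it}$ are linear in $g_t$. Hence
$$F_t=c_t\prod_i(1+h_{it}) \tag{3.4}$$
is a polynomial in $g_t$ of degree at most $2n$, whose value at $g_t=0$ is $c_{t-1}$. By induction $c_t\neq0$ almost surely, so there is a unique price at every date.

**Definition.** A *linear rational expectations equilibrium* consists of constant coefficients $(a_i,b_i)$ and a price linear in $(y,s)$, such that the market clears and each trader's forecast equals $E(r\mid E_i'y,p)$.

The first proposition is a familiar form of Grossman's result and of the associated paradox.

**Proposition 1.** *If $\omega=0$, the only linear rational expectations equilibrium has $p=p^*$, $a_i=0$ and $b_i=1$. In it $\eta=0$ and $c=0$.*

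*Proof.* These values clearly form an equilibrium. In any equilibrium $f_i=E(e\mid z_i)$, so $\sum w_iEf_i^2=E(e\sum w_if_i)=0$. Thus $e$ is uncorrelated with every signal, which gives $p=p^*$. As $\beta\notin Y_i$, the covariance matrix of $z_i$ is then nonsingular, and $f_i=0$ implies $\psi_i=0$. ∎

Let $M_i$ denote this covariance matrix, and $d_i=\dim Y_i+1$ its order. Let $P_i$ be the orthogonal projection onto $Y_i+\mathbb R\beta$. Let $q_i=\beta_i^\perp/|\beta_i^\perp|^2$, where $\beta_i^\perp$ is the component of $\beta$ orthogonal to $Y_i$. Put
$$d=\sum w_id_i,\qquad P=\sum w_iP_i,\qquad q=\sum w_iq_i .$$
Partitioned inversion gives
$$J_iM_i^{-1}J_i'=\begin{pmatrix}P_i&-q_i\\-q_i'&|q_i|^2\end{pmatrix}.$$
The ranges of the $J_i$ span $\mathbb R^{m+1}$. Therefore $H=\sum w_iJ_iM_i^{-1}J_i'$ is positive definite, and so is its block $P$. Define
$$\kappa_i=|P_iP^{-1}q-q_i|^2,\qquad \kappa=\sum w_i\kappa_i,\qquad \Lambda=\sigma\sqrt{d/\kappa}. \tag{3.5}$$
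Then $\kappa=\sum w_i|q_i|^2-q'P^{-1}q$ is the Schur complement of $P$ in $H$. Hence $\kappa>0$, and the last column of $H^{-1}$ is $(P^{-1}q,1)/\kappa$.

## 4. ORDINARY LEAST SQUARES LEARNING

Two statistics describe the state of learning:
$$D_t=\sum_{j\le t}\xi_j^2,\qquad V_t=\sum_iw_iV_{it},\quad\text{where }V_{it}=\psi_{it}'S_{it}\psi_{it}.$$
The first is cumulative squared mispricing. Apart from the initial beliefs, $V_{it}/\sigma^2$ is trader $i$'s Wald statistic for the hypothesis $a_i=0$, $b_i=1$ that the market is efficient.

**Proposition 2.** *Let Assumptions 1–4 hold with $\omega=0$. Then almost surely $a_{it}\to0$, $b_{it}\to1$ and $p_t-p_t^*\to0$. Moreover, almost surely,*

(i) *$D_t/\sqrt t\to\Lambda$ and $\sqrt t\,c_t\to\kappa\Lambda$;*

(ii) *$|x_t|=O(t^{-1/4}\sqrt{\log t})$ and $|\psi_{it}|=O(t^{-1/2})$;*

(iii) *$V_{it}\to\Lambda^2\kappa_i$ and $V_t\to\sigma^2d$;*

(iv) *trader $i$'s cumulative profit $\theta_i\sum_{j\le t}f_{ij}e_j$, divided by $\log t$, tends to $\frac12\theta_i(\Lambda^2\kappa_i-\sigma^2d_i)$.*

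*Finally, $t^{1/4}x_t$ converges in distribution to $N\big(0,\sigma^2P/(2\kappa\Lambda)\big)$.*

**Proposition 3.** *There is $\omega_0>0$, depending only on $\sigma$, $\beta$, the $Y_i$ and the $w_i$, with the following property. If Assumptions 1–4 hold with $0<\omega\le\omega_0$, the estimates converge almost surely to a linear rational expectations equilibrium. The limit is nonrandom and does not depend on the initial beliefs. In it $E(p-p^*)^2\sim(\omega/\kappa)^{2/3}$ as $\omega\to0$.*

The proofs start from a standard identity of recursive least squares (see, e.g., Lai and Wei [14]). Multiplying (3.3) by $S_{it}\psi_{it}=S_{i,t-1}\psi_{i,t-1}+z_{it}e_t$ gives
$$V_{it}-V_{i,t-1}=e_t^2-\frac{(e_t-f_{it})^2}{1+h_{it}}. \tag{4.1}$$
When $\omega=0$, market clearing cancels the cross terms in the weighted sum, leaving
$$V_t-V_{t-1}=-\sum_iw_if_{it}^2+\sum_iw_i(e_t-f_{it})^2\frac{h_{it}}{1+h_{it}}. \tag{4.2}$$
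Thus trading uses up the evidence against efficiency, whatever the information structure. The last term replenishes it, and is small unless the observation is an outlier. The Appendix shows that outliers cannot defeat this mechanism for ever, and establishes the following properties.

**Property 1.** *For each $\delta\in(0,1)$ there is $\omega(\delta)>0$ such that, if $0\le\omega\le\omega(\delta)$, almost surely infinitely many dates satisfy*
$$D_t\le\delta^2t\quad\text{and}\quad|X_t|\le\delta/2. \tag{4.3}$$

**Property 2.** *Let $\omega=0$ and let $\delta$ be sufficiently small. Almost surely, if $t$ is a sufficiently late date satisfying (4.3), then $|x_j|\le\delta$ for all $j\ge t$.*

When $\omega=0$ these give $\limsup|x_t|\le\delta$ for every small $\delta$. Hence $x_t\to0$ and $D_t/t\to0$ almost surely. The last two parts of the Appendix deduce the rest of Proposition 2, and obtain Proposition 3 from Property 1.

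## 5. THE SPEED OF LEARNING

Let $\omega=0$. Each observation moves the estimates by an amount of order $1/t$, but the price divides these movements by $c_t$. The coefficient $x_t$ therefore follows a stochastic approximation with gain $1/(tc_t)$. Equation (4.2) holds $V_t$ at a constant level, and this forces $c_t$ to be of order $t^{-1/2}$. The gain is then also of order $t^{-1/2}$, and the error is of the order of its square root. So the market never becomes so efficient that traders stop using their signals, and they use them enough to keep the error falling.

Part (iii) makes this balance exact. With exogenous regressors and a true null hypothesis, trader $i$'s Wald statistic would be asymptotically chi-squared with mean $d_i$. Here each statistic converges to a constant, and the weighted average of these constants is exactly the weighted average of the $d_i$.

The constants are easily computed. Suppose that $r=y_1+\dots+y_n+u$, that trader $i$ sees $y_i$, and that the $\theta_i$ are equal. Then $d=2$ and $\kappa=1/[n(n-1)]$, so
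$$D_t\sim\sigma\sqrt{2n(n-1)t}.$$
In any information structure, a trader with no signal has $d_i=1$ and $\kappa_i=0$, because $P\beta=\beta$ and $\beta\cdot q=1$. By (iv), his cumulative loss is asymptotic to $\frac12\theta_i\sigma^2\log t$. Profits sum to zero, so the traders who have signals collectively gain this amount.

## 6. CONCLUSIONS

In this model the fully revealing equilibrium is the limit of ordinary regression by traders who know nothing of one another's information or behaviour. The Grossman paradox does not prevent convergence, but it slows it to the rate $t^{-1/4}$.

The proofs use normality, known means and constant demand coefficients. Nothing is claimed for large supply noise, or for markets in which one learner's signals already determine $p^*$.

## APPENDIX

Let $\mathcal F_t$ be the history through date $t$. The letter $C$ denotes positive constants, varying from line to line, which depend only on $\sigma$, $\beta$, the $Y_i$ and the $w_i$. Constants in $O(\cdot)$, and the date beyond which $t$ is called large, may depend on the initial beliefs and on the sample path. Put
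$$Q_t=|g_t|^2+\xi_t^2,\qquad T_t=1+\sum_{j\le t}Q_j,\qquad \ell_t=\max_i\frac{h_{it}}{1+h_{it}}.$$

I use the standard martingale results in Hall and Heyde [10, Chapter 2]. In particular, a series of martingale differences converges almost surely where the sum of its conditional variances is finite. With Kronecker's lemma this gives $\sum_{j\le t}u_j\xi_j=o(D_t)+O(1)$. Thus, almost surely,
$$|g_t|^2=O(\log t),\quad \frac1t\sum_{j\le t}g_jg_j'\to I,\quad T_t=(m+2+o(1))t+D_t,\quad U_t=(1+o(1))D_t+O(1). \tag{A.1}$$
By (3.2), $\xi_t=|X_{t-1}|\chi_t$, where $\chi_t$ is standard normal and independent of $\mathcal F_{t-1}$.

### Recurrence

**Lemma 1.** *There is a constant $C_0$, depending only on $\sigma$, such that*
$$V_t-V_{t-1}\le C_0\omega Q_t+CQ_t\ell_t. \tag{A.2}$$
*Once $T_t$ exceeds a nonrandom level, $V_t$, $|G_t|$ and $\|S_{it}\|$ are at most $CT_t$, and*
$$|G_t|\le C\sqrt{T_tV_t}+O(1),\qquad V_t\le CT_t|v_t|+\sqrt{V_0V_t}. \tag{A.3}$$

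*Proof.* Let $\bar h=\sum w_ih_{it}$. Market clearing and the Cauchy–Schwarz inequality give
$$\sum_i w_i\frac{(e_t-f_{it})^2}{1+h_{it}}\ge\frac{(e_t-s_t)^2}{1+\bar h}.$$
By (4.1), $V_t-V_{t-1}\le2e_ts_t+(e_t-s_t)^2\ell_t$, which implies (A.2). The bounds by $CT_t$ follow from the definitions and from $V_t\le V_0+\sum e_j^2$.

By (3.1), $|J_i'G_t|\le(\|S_{it}\|V_{it})^{1/2}+O(1)$. The ranges of the $J_i$ span $\mathbb R^{m+1}$, so the first part of (A.3) follows. The second follows from $V_t=v_t\cdot G_t+\sum w_i\psi_{it}'S_{i0}\psi_{i0}$. ∎

Call a date $t$ *$K$-regular* if $|c_t|>T_t^{-1/2}$ and $S_{it}\succeq(T_t/K)I$ for every $i$.

**Lemma 2.** *Almost surely on the event $\liminf V_t/T_t>C_0\omega$, there is a $K$ for which infinitely many dates are $K$-regular.*

*Proof.* Choose $\lambda>0$ with $S_{i0}\succeq\lambda I$ for all $i$, and let
$$N_t=\min_a\Big\{\lambda|a|^2+\sum_{j\le t}(p_j-a\cdot y_j)^2\Big\}.$$
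This is nondecreasing and at most $CT_t$. Let $\hat p_t$ be the prediction of $p_t$ from this regression fitted at $t-1$, and let $k_t=y_t'(\lambda I+\sum_{j<t}y_jy_j')^{-1}y_t=O(t^{-1}\log t)$. The identity (4.1), applied to this regression, and the Cauchy–Schwarz inequality give
$$N_t-N_{t-1}=\frac{(p_t-\hat p_t)^2}{1+k_t},\qquad \hat p_t^2\le k_t\sum_{j<t}p_j^2=O\Big(T_{t-1}\frac{\log t}t\Big). \tag{A.4}$$
Consequently
$$Q_t\le C(N_t-N_{t-1})+O(T_{t-1}t^{-1}\log t). \tag{A.5}$$

*Step 1: $\limsup N_t/T_t>0$.* Suppose instead that $N_t=o(T_t)$. Summing (A.5) and using Gronwall's inequality gives $\log T_t=O(\log^2t)$. Since $h_{it}/(1+h_{it})\le\log(\det S_{it}/\det S_{i,t-1})$, we have $\sum_{j\le t}\ell_j=O(\log^2t)$. Summation over dyadic blocks shows that $\sum\ell_jj^{-1}\log j$ converges. Kronecker's lemma and (A.5) now give $\sum_{j\le t}Q_j\ell_j=o(T_t)$. By (A.2), $V_t\le(C_0\omega+o(1))T_t$, which is a contradiction.

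*Step 2: bounds in terms of $N_t$.* For any $\phi=(a,b)$ we have $\phi'S_{it}\phi\ge b^2N_t$. For large $t$ we also have $t|a|^2/2\le2\phi'S_{it}\phi+2b^2\sum_{j\le t}p_j^2$. Hence
$$\phi'S_{it}\phi\ge\frac{N_t}{CT_t}\,(t|a|^2+T_tb^2). \tag{A.6}$$
The identity (4.1), with $r$ in place of $e$, gives $\phi_{it}'S_{it}\phi_{it}\le O(1)+\sum_{j\le t} r_j^2\le Ct$. Therefore
$$|a_{it}|^2\le CT_t/N_t,\qquad b_{it}^2\le Ct/N_t. \tag{A.7}$$

*Step 3: recovery after an outlier.* Fix $\varepsilon\in(0,1)$, and let $\rho(\varepsilon)=\rho$ be a sufficiently small multiple of $\varepsilon$. Suppose that $t_0$ is large, $T=T_{t_0}$, $N_{t_0}\ge\varepsilon T$ and $t_0\le\rho T$. Let $t_1=\lfloor\rho T\rfloor$.

If $t_0\le t\le t_1$ and $T_t\le2T$, then (A.7) gives $c_t\ge1/2$ and $|X_t|^2\le C/\varepsilon$, so that $Q_{t+1}\le C|g_{t+1}|^2/\varepsilon$. By induction and (A.1), $T_t\le T+C\rho T/\varepsilon\le2T$ up to $t_1$. By (A.6), the date $t_1$ is $K$-regular, with $K$ depending only on $\varepsilon$.

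*Step 4.* By Step 1 there is an $\varepsilon$ with $N_t\ge\varepsilon T_t$ infinitely often. If infinitely many of these dates have $t\le\rho(\varepsilon)T_t$, Step 3 proves the lemma. Otherwise, by (A.6), all but finitely many of them satisfy the matrix condition for regularity, with a fixed $K$. The lemma then follows unless $|c_t|\le T_t^{-1/2}$ infinitely often.

In that remaining case, note that $\liminf|v_t|>0$ by (A.3), and that $|X_t|^2\ge|v_t|^2/c_t^2-1$. Hence $\limsup|X_t|^2/T_t>0$. By the conditional Borel–Cantelli lemma, $\xi_t^2/T_{t-1}\to\infty$ along a subsequence, almost surely. Along it $t/T_t\to0$, and (A.4) gives $N_t\ge(1-o(1))T_t$. Step 3 applies with $\varepsilon=1/2$. ∎

The next lemma will show that, if $c_t$ can land very near zero, it is at least as likely to land only moderately near. It is a relative version of the small-ball bounds of Carbery and Wright [3]. The proof uses the Remez inequality [1, Section 5.1]: if $f$ is a real polynomial of degree at most $l$, and $B$ is a subset of positive measure of an interval $\mathcal I$, then $\sup_{\mathcal I}|f|\le(4|\mathcal I|/|B|)^l\sup_B|f|$.

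**Lemma 3.** *Let $g$ be standard normal in $\mathbb R^k$, and let $A$ be a convex set containing $0$. Let $F$ be a polynomial of degree at most $l$ with $|F(0)|>a>0$. Then for $0<\lambda<1$,*
$$\Pr(g\in A,\ |F(g)|\le\lambda a)\le4k\lambda^{1/l}\Pr(g\in A,\ |F(g)|\le a).$$

*Proof.* Restrict $F$ to a ray from the origin, parametrized by the distance $\varrho$. For any $R$, the set of $\varrho\le R$ with $|F|\le a$ is a finite union of intervals $[\varrho_0,\varrho_1]$, and $|F|=a$ at each $\varrho_0$. By the Remez inequality, the part of such an interval where $|F|\le\lambda a$ has length at most $4\lambda^{1/l}(\varrho_1-\varrho_0)$. Its measure under $\varrho^{k-1}d\varrho$ is therefore at most
$$4\lambda^{1/l}(\varrho_1^k-\varrho_0^k)=4k\lambda^{1/l}\int_{\varrho_0}^{\varrho_1}\varrho^{k-1}d\varrho .$$
Along the ray, $e^{-\varrho^2/2}1_A$ decreases to zero, so it is a mixture of indicators of intervals $[0,R]$. Integrate over $R$ and over rays. ∎

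**Lemma 4.** *Given $K$ and $\alpha>C_0\omega$, there are constants $\pi>0$ and $T^0$ such that, at any $K$-regular date $\tau$ with $T_\tau\ge T^0$,*
$$\Pr(V_t\le\alpha T_t\text{ for some }t\ge\tau\mid\mathcal F_\tau)\ge\pi .$$

*Proof.* Write $T=T_\tau$. Constants $L,\varepsilon,M,\lambda,T^0$ will be chosen in that order. Choose $L>1$ so that $V_\tau+T\le(\alpha-C_0\omega)LT$. By Lemma 1, this can be done independently of the state.

Let $\tau'$ be the first date $t\ge\tau$ at which $V_t\le\alpha T_t$ or $T_t\ge LT$. It is almost surely finite. For $\tau\le t<\tau'$, the eigenvalues of $S_{it}$ lie between $T/K$ and $CLT$. Lemma 1 then gives
$$1/C'\le|v_t|\le C',\qquad h_{i,t+1}\le C'Q_{t+1}/T, \tag{A.8}$$
where $C'$ depends on $K$, $L$ and $\alpha$.

Let $A_t$ be the event $Q_t\le\varepsilon T$. Choose $\varepsilon<1$ so small that, on $A_t$ and for $\tau<t\le\tau'$, we have $\prod_i(1+h_{it})\le2$ and the last term of (A.2) is at most $Q_t/L$. If $A_t$ occurs at all these dates, then $T_{\tau'}-T\le LT$ and
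$$V_{\tau'}\le V_\tau+T+C_0\omega T_{\tau'}.$$
If $T_{\tau'}\ge LT$, the right side is at most $\alpha T_{\tau'}$. So $V_{\tau'}\le\alpha T_{\tau'}$ in either case. It remains to bound from below the probability that all these $A_t$ occur.

Define
$$\varphi(c)=\begin{cases}0,&|c|\le T^{-1/2},\\3,&T^{-1/2}<|c|\le MT^{-1/2},\\1,&|c|>MT^{-1/2}.\end{cases}$$
I claim that, for $\tau\le t<\tau'$,
$$E\big[1_{A_{t+1}}e^{\lambda Q_{t+1}/T}\varphi(c_{t+1})\mid\mathcal F_t\big]\ge\varphi(c_t). \tag{A.9}$$
This is trivial if $\varphi(c_t)=0$. In the other two cases, write $A=A_{t+1}$ and condition on $\mathcal F_t$.

*Case $\varphi(c_t)=1$.* The event $A$ is an ellipsoid in $g_{t+1}$, and on it $|c_{t+1}|\le|F_{t+1}|\le2|c_{t+1}|$. Apply Lemma 3 to the polynomial (3.4), with $a=MT^{-1/2}$ and ratio $2/M$. For large $M$ this gives
$$\Pr(A,\ |c_{t+1}|\le T^{-1/2})\le\tfrac12\Pr(A,\ |c_{t+1}|\le MT^{-1/2}).$$
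That is, $\Pr(A,\varphi=0)\le\Pr(A,\varphi=3)$, where $\varphi=\varphi(c_{t+1})$.

Let $R=Q_{t+1}/(\varepsilon T)$. By (A.8), $ER\le1/6$ if $M$ and $T^0$ are large. As $R$ is a nonnegative Gaussian quadratic form, $ER^2\le3(ER)^2$. On $A$ we have $1\le1+R\le2$, and off $A$ we have $1+R-2R^2<0$. So, for $\lambda\ge1/\varepsilon$, the left side of (A.9) is at least
$$E[1_A(1+R)\varphi]\ge E[1_A(1+R)]\ge E[1+R-2R^2]\ge1 .$$

*Case $\varphi(c_t)=3$.* Bounds here may depend on $K,\alpha,L,\varepsilon,M$, but not on $T$ or $\lambda$. By (A.8), $|X_t|^2/T$ is bounded above and away from zero. So, with probability bounded away from zero, $(y_{t+1},\tilde s_{t+1})$ lies in a fixed ball and $\varepsilon T/4\le\xi_{t+1}^2\le\varepsilon T/2$.

Fix such a value. By (3.3), $c_{t+1}$ is affine in $u_{t+1}$, with slope equal to the last coordinate of
$$-\sum_iw_iS_{it}^{-1}z_{i,t+1}/(1+h_{i,t+1}),$$
where the last coordinates of the summands are added. Now $z_{i,t+1}$ differs from $(0,-\xi_{t+1})$ by a bounded vector. Also $h_{i,t+1}\le1$, $\|S_{it}^{-1}\|\le K/T$, and the last diagonal entry of $S_{it}^{-1}$ is at least $1/(CLT)$. For large $T$ all the terms therefore have the same sign, and the slope is at least a constant times $T^{-1/2}$ in modulus.

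It follows that the values of $u_{t+1}$ with $\varphi(c_{t+1})=0$ form an interval of bounded length. With probability bounded away from zero, $u_{t+1}$ avoids this interval and lies in a fixed bounded set, in which case $A$ occurs if $T^0$ is large. The left side of (A.9) is thus at least $\pi_1e^{\lambda\varepsilon/4}$ for some $\pi_1>0$. This exceeds $3$ when $\lambda$ is large.

By (A.9), the process
$$e^{\lambda(T_t-T)/T}\varphi(c_t)\prod_{\tau<j\le t}1_{A_j},$$
stopped at $\tau'$, is a submartingale. It starts at a value of at least $1$ and never exceeds $3e^{\lambda L}$. It therefore ends at a positive value with probability at least $\pi=e^{-\lambda L}/3$. ∎

**Lemma 5.** *Property 1 holds.*

*Proof.* Fix $\alpha>C_0\omega$, $K$ and $t_0$, and let $B$ be the event that $V_t>\alpha T_t$ for all $t\ge t_0$. On $B$, Lévy's theorem gives $\Pr(B\mid\mathcal F_t)\to1$ almost surely. At late $K$-regular dates, Lemma 4 gives $\Pr(B\mid\mathcal F_t)\le1-\pi$. So on $B$ there are almost surely only finitely many such dates. Taking countable unions and using Lemma 2, we obtain $\liminf V_t/T_t\le C_0\omega$ almost surely.

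By (A.1) and (A.3), $\liminf D_t/T_t\le C\sqrt\omega$. If $\omega$ is small enough, it follows that $D_t\le\delta^2t/16$ infinitely often. Take a large date $t$ of this kind. If $|X_j|>\delta/2$ for all $j\in[t/2,t)$, the strong law for $\chi_j^2$ would give $D_t\ge(1-o(1))\delta^2t/8$. So some such $j$ has $|X_j|\le\delta/2$, and it satisfies (4.3). ∎

### Trapping

Write $H_t=t\sum w_iJ_iS_{it}^{-1}J_i'$.

**Lemma 6.** *Let $\delta$ be sufficiently small. Almost surely, at every large date with $D_t\le(m+2)\delta^2t$ and $|X_t|\le\delta$,*
$$\Big\|\frac{S_{it}}t-M_i\Big\|\le C\delta,\qquad \Big|\frac{G_t}{tc_t}-\frac{(P^{-1}q,1)}{\kappa}\Big|\le C\delta,\qquad \frac1{C\sqrt t}\le c_t\le C\delta^2,\qquad|\psi_{it}|\le Cc_t. \tag{A.10}$$

*Proof.* The first inequality follows from (A.1) and the Cauchy–Schwarz inequality, and holds at all dates between $t/4$ and $t$. Thus $\|H_t-H\|\le C\delta$. By (3.1),
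$$G_t=tc_tH_t^{-1}(-x_t,1)+O(1). \tag{A.11}$$

I next show that $|c_t|\ge1/(C\sqrt t)$. If $\omega>0$ this is clear, since $|c_t|\ge\omega/\delta$. Let $\omega=0$ and $t/2<j\le t$, and put $h_j=\max_ih_{ij}$. Then $h_j\le CQ_j/t\le1/4$, and the sum of these $h_j$ is at most $C$. Also
$$f_{ij}^2\le V_{i,j-1}h_j,\qquad (e_j-f_{ij})^2\ge e_j^2/2-f_{ij}^2,\qquad \sum_iw_ih_{ij}\ge|y_j|^2/(Ct).$$
Substitution in (4.2) gives
$$V_j\ge(1-2h_j)V_{j-1}+e_j^2|y_j|^2/(Ct).$$
Iterating, and using $e_j^2\ge u_j^2/2-\xi_j^2$ and the strong law, we find
$$V_t\ge\frac1{Ct}\Big(\frac12\sum_{t/2<j\le t}u_j^21_{\{|y_j|\ge1\}}-D_t\Big)\ge\frac1C .$$
But $V_t\le(C|G_t|^2+O(1))/t$ by (3.1). So $|G_t|\ge\sqrt t/C$, and (A.11) gives the lower bound on $|c_t|$.

The $O(1)$ term in (A.11) is now negligible, and the second inequality in (A.10) follows. In particular $U_t/(tc_t)$ is close to $1/\kappa$. By (A.1), $U_t$ is bounded below and is at most $2D_t+O(1)$, whereas $t|c_t|\ge\sqrt t/C$. Hence $0<c_t\le C\delta^2$. The last inequality follows from (3.1). ∎

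Until the proof of Proposition 3, let $\omega=0$ and fix a small $\delta$. Call $t$ *good* if $|x_t|\le\delta$ and (A.10) holds. This event belongs to $\mathcal F_t$. Put $\gamma_t=1/(tc_t)$ at good dates and $\gamma_t=0$ otherwise, so that $\gamma_t\le Ct^{-1/2}$.

Let $(I,x)$ denote the matrix obtained by appending the column $x$ to the identity. Direct calculation gives
$$x_{t+1}-x_t=-(I,x_t)(v_{t+1}-v_t)/c_{t+1}.$$
At good dates, (3.3) shows that $h_{i,t+1}$ and $|v_{t+1}-v_t|$ are at most $C|g_{t+1}|^2/t$. Hence $c_{t+1}/c_t=1+O(\gamma_t\log t)$, and
$$x_{t+1}=x_t+\gamma_tW_{t+1}+O(\gamma_t^2\log^2t), \tag{A.12}$$
where
$$W_{t+1}=-(I,x_t)\sum_iw_iJ_i\,tS_{it}^{-1}z_{i,t+1}(e_{t+1}-f_{i,t+1}).$$
Since $E(\zeta_{t+1}e_{t+1}\mid\mathcal F_t)=(x_t,|x_t|^2)=(I,x_t)'x_t$, we have
$$\big|E(W_{t+1}\mid\mathcal F_t)+\tilde P_tx_t\big|\le Cc_t,\qquad \tilde P_t=(I,x_t)H_t(I,x_t)',\qquad\|\tilde P_t-P\|\le C\delta. \tag{A.13}$$

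Let $\tilde W_{t+1}=W_{t+1}-E(W_{t+1}\mid\mathcal F_t)$ at good dates, and $\tilde W_{t+1}=0$ otherwise. Its coordinates are centred quadratic forms in $g_{t+1}$ with bounded coefficients. Therefore
$$E\big(e^{\vartheta\cdot\tilde W_{t+1}}\mid\mathcal F_t\big)\le e^{C|\vartheta|^2}\quad\text{for }|\vartheta|\le1/C. \tag{A.14}$$

**Lemma 7.** *Property 2 holds.*

*Proof.* Let $b=\delta^2\lambda_{\min}(P)/4$, and put
$$\Sigma_{jk}=\sum_{t=j}^k\gamma_t(2x_t\cdot\tilde W_{t+1}-b).$$
By (A.14), if $b'>0$ is small enough, $\exp(b'\sqrt j\,\Sigma_{jk})$ is a supermartingale in $k$ for every $j$. Hence
$$\Pr\big(\sup_k\Sigma_{jk}\ge\delta^2/2\big)\le\exp(-b'\delta^2\sqrt j/2).$$
By the Borel–Cantelli lemma, $\sup_k\Sigma_{jk}<\delta^2/2$ for all large $j$.

Suppose that a large date $t_0$ satisfies (4.3), and that $t_2$ is the first later date with $|x_t|>\delta$. For $t_0\le t<t_2$,
$$D_t\le\delta^2t_0+\delta^2\sum_{j\le t}|y_j|^2\le(m+2)\delta^2t,$$
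so these dates are good by Lemma 6. The steps in (A.12) tend to zero. There is therefore a $t_1\in(t_0,t_2)$ such that $|x_{t_1}|^2\le\delta^2/2$ and $\delta/2<|x_t|\le\delta$ for $t_1\le t<t_2$.

At these dates (A.13) gives $2x_t\cdot E(W_{t+1}\mid\mathcal F_t)\le-2b+C\delta^3\le-3b/2$. By (A.12),
$$|x_{t+1}|^2-|x_t|^2\le\gamma_t(2x_t\cdot\tilde W_{t+1}-b).$$
Summing gives $\Sigma_{t_1,t_2-1}\ge\delta^2/2$, which is a contradiction. ∎

### Completion of the proof of Proposition 2

Section 4 has shown that $x_t\to0$ and $D_t/t\to0$. So all large dates are good, and Lemma 6 applies with arbitrarily small $\delta$. It gives $S_{it}/t\to M_i$ and $\psi_{it}\to0$. With (3.1) and (3.5) it also gives
$$U_t=\frac{tc_t}{\kappa}(1+o(1)),\qquad V_{it}=\frac{tc_t^2}{\kappa^2}(\kappa_i+o(1)),\qquad V_t=\frac{tc_t^2}{\kappa}(1+o(1)). \tag{A.15}$$

*Parts (i) and (iii).* Write (4.2) as $V_t-V_{t-1}=(B_t-A_tV_{t-1})/t$, where
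$$A_t=\frac{t\sum w_if_{it}^2}{V_{t-1}},\qquad B_t=t\sum w_i(e_t-f_{it})^2\frac{h_{it}}{1+h_{it}},$$
and $A_t=1$ if $V_{t-1}=0$. Since $E(z_{it}z_{it}'\mid\mathcal F_{t-1})\to M_i$, the conditional means of $A_t$ and $B_t$ tend to $1$ and $\sigma^2d$. Their conditional variances are almost surely bounded. Summation gives
$$tV_t=\sum_{j\le t}B_j+\sum_{j\le t}(1-A_j)V_{j-1}.$$

Let $V_t^*=1+\max_{j\le t}V_j$. Apply martingale convergence and Kronecker's lemma to the two sums, with weights $j$ and $jV_{j-1}^*$ respectively. The result is
$$V_t=\sigma^2d+o(V_{t-1}^*).$$
Thus $V_t$ is bounded and tends to $\sigma^2d$. Parts (i) and (iii) now follow from (A.15) and (A.1). The bound on $\psi_{it}$ in (ii) follows from (A.10).

*Part (iv).* By (4.1),
$$2f_{it}e_t=V_{it}-V_{i,t-1}+f_{it}^2-(e_t-f_{it})^2\frac{h_{it}}{1+h_{it}}.$$
Multiplied by $t$, the last two terms have conditional means tending to $\Lambda^2\kappa_i$ and $\sigma^2d_i$, and bounded conditional variances. Summing over $t$ gives (iv).

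*The limit law.* By (i), (A.12) and (A.13),
$$x_{t+1}=(I-t^{-1/2}\Gamma_t)x_t+t^{-1/2}\Xi_{t+1}+O(t^{-1}\log^2t). \tag{A.16}$$
Here $\Gamma_t=\sqrt t\,\gamma_t\tilde P_t$ tends to $\Gamma=P/(\kappa\Lambda)$, and $\Xi_{t+1}=\sqrt t\,\gamma_t\tilde W_{t+1}$. The quadratic form $W_{t+1}$ tends to $-Pyu$, so the conditional covariance of $\Xi_{t+1}$ tends to $\Sigma=\sigma^2P^2/(\kappa\Lambda)^2$.

Fabian [6, Theorem 2.2] covers recursions of the form (A.16) under the following conditions:

- the remainder is almost surely $o(t^{-3/4})$;
- $\Gamma_t$ is $\mathcal F_t$-measurable and tends almost surely to a positive definite $\Gamma$;
- the $\Xi_t$ are martingale differences with uniformly bounded conditional fourth moments, and their conditional covariances tend almost surely to $\Sigma$.

His conclusion is that $t^{1/4}x_t$ converges in distribution to $N(0,\Sigma_\infty)$, where $\Gamma\Sigma_\infty+\Sigma_\infty\Gamma=\Sigma$. The conditions hold here, and the solution is $\Sigma_\infty=\sigma^2P/(2\kappa\Lambda)$.

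*The almost sure rate.* Define $\tilde x_{t+1}=(I-t^{-1/2}\Gamma)\tilde x_t+t^{-1/2}\Xi_{t+1}$, with $\tilde x_1=0$. Then $\tilde x_t$ is a sum of the $\Xi_j$ with nonrandom weights. The largest weight and the sum of the squared weights are both $O(t^{-1/2})$. Chernoff's bound, (A.14) and the Borel–Cantelli lemma give $|\tilde x_t|=O(t^{-1/4}\sqrt{\log t})$.

Subtracting this recursion from (A.16) gives, for large $t$,
$$|x_{t+1}-\tilde x_{t+1}|\le\big(1-t^{-1/2}/C\big)|x_t-\tilde x_t|+o(t^{-3/4}\sqrt{\log t}).$$
Hence $x_t$ obeys the same bound as $\tilde x_t$, which completes (ii). Finally $|p_t-p_t^*|\le|x_{t-1}||y_t|\to0$. ∎

### Proof of Proposition 3

For $G=(Z,U)$ in a small ball about the origin, define
$$M_i(G)=J_i'\begin{pmatrix}I&Z\\Z'&U\end{pmatrix}J_i,\qquad\psi_i(G)=M_i(G)^{-1}J_i'G,\qquad(-\eta,c)=\sum_i w_iJ_i\psi_i(G).$$
These functions are analytic and do not depend on $\omega$. Where $c>0$, put $x=\eta/c$ and $X=(x,\omega/c)$, and consider the differential equation
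$$\dot G=(x,|X|^2)-G. \tag{A.17}$$
At a rest point, $G=E\zeta e$ and $M_i(G)=Ez_iz_i'$ under the price that $G$ generates. So the $\psi_i(G)$ are the true regression coefficients, and by normality they form a linear rational expectations equilibrium.

In Steps 1–3, constants in $O(\cdot)$ are independent of $\delta$ and $\omega$. The derivative of $(-\eta,c)$ at the origin is $H$. We may therefore use $(\eta,U)$ as coordinates, and
$$c=\kappa U+q'P^{-1}\eta+O(|\eta|^2+U^2).$$
In these coordinates (A.17) has the form
$$\dot\eta=B_1x+B_2|X|^2+B_3,\qquad\dot U=|X|^2-U. \tag{A.18}$$
The $B_k$ are analytic functions of $G$, with $B_1(0)=-P$ and $B_3=-\eta+O(|G|^2)$.

*Step 1: an invariant region.* Fix a small $\delta$, and then take $\omega$ small. Let
$$\mathcal R=\{\omega/\delta\le U\le4\delta^2/\kappa^2,\ \ |\eta|\le\delta U\}.$$
On $\mathcal R$ we have $c=\kappa U(1+O(\delta))$. By (A.18), the ratio $\nu=\eta/U$ satisfies
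$$U\dot\nu=-P\nu/\kappa+O(\delta|\nu|+\omega^2/U^2+U^2). \tag{A.19}$$
So $|\nu|$ decreases where $|\nu|=\delta$. At the upper bound for $U$ we have $|X|^2\le3\delta^2/\kappa^2<U$. At the lower bound we have $|X|^2\ge\delta^2/(2\kappa^2)>U$. The field thus points strictly into the compact convex set $\mathcal R$. By Brouwer's theorem there is a rest point $G^*$ in its interior.

*Step 2: a smaller region.* Put $\varepsilon=\omega^{2/3}$, and consider any solution in $\mathcal R$. As $\dot U\ge\omega^2/(2\kappa^2U^2)-U$, we have $\liminf U\ge\varepsilon/C$. So eventually $\omega^2/U^2\le C\varepsilon$.

Let $\bar\nu$ and $\bar U$ be the upper limits of $|\nu|$ and $U$. Equations (A.18) and (A.19) give
$$\bar\nu\le C(\varepsilon+\bar U^2),\qquad\bar U\le C(\varepsilon+\bar\nu^2).$$
Both upper limits are $O(\delta)$, so the squares can be absorbed, and both are $O(\varepsilon)$. Every solution therefore eventually remains in a convex set
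$$\mathcal R'=\{\varepsilon/C\le U\le C\varepsilon,\ \ |\eta|\le C\varepsilon^2\}.$$

*Step 3: contraction.* On $\mathcal R'$, $c$ is of exact order $\varepsilon$, while $x$ and $|X|^2$ are $O(\varepsilon)$. Differentiation gives $\partial_\eta x=I/c+O(1)$ and $\partial_Ux=O(1)$. The derivatives of $|X|^2=(|\eta|^2+\omega^2)/c^2$ are $O(1)$, and
$$\partial_U|X|^2=-2|X|^2\,\partial_Uc/c\le0 .$$
The Jacobian of (A.18) thus has diagonal blocks $-P/c+O(1)$ and a number at most $-1$. Its off-diagonal blocks are $O(1)$. For small $\omega$, its symmetric part is at most $-\frac12I$.

Hence $G^*$ is asymptotically stable and attracts all of $\mathcal R$. By compactness the attraction is uniform. At $G^*$,
$$E(p-p^*)^2=|X|^2=U=\frac{\omega^2}{\kappa^2U^2}(1+O(\varepsilon)),$$
which gives the formula in the proposition.

*Step 4: the learning process.* Let $\bar G_t=G_t/t$. By (A.1) and (3.1), $\psi_{it}=\psi_i(\bar G_t)+o(1)$ at dates when $\bar G_t$ lies in the small ball.

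Apply Property 1 and Lemma 6 with a tolerance $\delta'$ that is a sufficiently small multiple of $\delta$. This is permitted when $\omega$ is small. At the resulting dates,
$$2\omega/\delta'\le c_t\le C\delta'^2,\qquad|\eta_t|\le\delta'c_t,\qquad|\bar G_t|\le Cc_t,$$
and $U_t/(tc_t)$ is close to $1/\kappa$. So $\bar G_t\in\mathcal R$ infinitely often, almost surely.

The rest is the usual differential equation argument [15]. Take a compact neighbourhood of $\mathcal R$ on which $c>0$. While $\bar G_t$ is in it, $(t+1)(\bar G_{t+1}-\bar G_t)$ is the sum of the right side of (A.17), a term $o(1)$, and a martingale difference of bounded conditional variance. The series of these differences, weighted by $1/(t+1)$, converges almost surely.

Measure time by $\sum1/(t+1)$. By Gronwall's inequality, from any late date in $\mathcal R$ the process follows (A.17) over any fixed horizon, with an error tending to zero. Choose any ball about $G^*$ inside $\mathcal R$. Choose a time $\tau$ after which all solutions from $\mathcal R$ stay in the concentric ball of half the radius. Apply the approximation over horizons $2\tau$, restarting at intervals of $\tau$. This shows that $\bar G_t$ eventually stays in the ball.

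Thus $\bar G_t\to G^*$ and $\psi_{it}\to\psi_i(G^*)$ almost surely. Neither $G^*$ nor any of the restrictions on $\omega$ depends on the initial beliefs. ∎

## REFERENCES

1. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
2. M. Bray, Learning, estimation, and the stability of rational expectations, *J. Econ. Theory* **26** (1982), 318–339.
3. A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* **8** (2001), 233–248.
4. N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi, Collaborative prediction: Tractable information aggregation via agreement, arXiv:2504.06075, 2025.
5. G. W. Evans and S. Honkapohja, Convergence of learning algorithms without a projection facility, *J. Math. Econ.* **30** (1998), 59–86.
6. V. Fabian, On asymptotic normality in stochastic approximation, *Ann. Math. Statist.* **39** (1968), 1327–1332.
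7. D. Goldbaum, Market efficiency and learning in an endogenously unstable environment, *J. Econ. Dynam. Control* **29** (2005), 953–978.
8. D. Goldbaum, Self-organization and the persistence of noise in financial markets, *J. Econ. Dynam. Control* **30** (2006), 1837–1855.
9. S. J. Grossman, On the efficiency of competitive stock markets where trades have diverse information, *J. Finance* **31** (1976), 573–585.
10. P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.
11. M. Heinemann, E-stability and stability of adaptive learning in models with private information, Working Paper 69, University of Lüneburg, 2007.
12. M. F. Hellwig, On the aggregation of information in competitive markets, *J. Econ. Theory* **22** (1980), 477–498.
13. M. Kearns, A. Roth, and E. Ryu, Networked information aggregation via machine learning, arXiv:2507.09683, 2025.
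14. T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982), 154–166.
15. L. Ljung, Analysis of recursive stochastic algorithms, *IEEE Trans. Automat. Control* **22** (1977), 551–575.
16. A. Marcet and T. J. Sargent, Convergence of least-squares learning in environments with hidden state variables and private information, *J. Polit. Econ.* **97** (1989), 1306–1322.
17. X. Vives, How fast do rational agents learn?, *Rev. Econ. Stud.* **60** (1993), 329–347.
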